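# High Rank Path Development: the exact order of its advantage in hypothesis testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Tao, Ni and Liu observed that their high rank distance (HRPCFD) separates Brownian from fractional Brownian motion better than the ordinary path characteristic function (PCF) when the Hurst parameter is near $1/2$. We determine how large this advantage can be, for paths with $T$ unit-variance increments, local alternatives and a growing number of paths. One path carries Fisher information of order $T$. We prove that the empirical PCF at the best linear map of order $m\ge2$ retains information of exact order $\min\{m^4,T\}\log^2(2+T/m^4)$. For $K\le e^m$ maps, $m^4$ is replaced by $K^2m^4$. In contrast, for large $T$ we construct an HRPCFD permutation test, with matrices of orders $3$ and $2$, which loses only $O(1)$ information per coordinate against one-sided alternatives. It uses exact conditional expectations for Brownian motion and for a Hurst parameter sufficiently close to $1/2$. Against a PCF of fixed size, the saving in sample size can therefore reach order $T/\log^2T$, and no valid two-sample test saves more. The main tool is a noncommutative version of the Halász–Kós inequality for exponential sums.

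## 1 Introduction

The unitary development turns a time series into a product of unitary matrices, one for each increment. Its expectation is the path characteristic function (PCF) [1, 10]. Tao, Ni and Liu [13] proposed to develop twice. They first form the conditional expectations of the development along the filtration, and then develop the resulting matrix-valued path. The induced distance, HRPCFD, is designed for extended weak convergence.

Their testing experiment compares Brownian motion with fractional Brownian motion (fBM). At Hurst parameter $H=0.475$ the reported power is $0.31$ for HRPCFD and $0.06$ for the ordinary PCF distance (PCFD) [13, Table 1]. Topology does not account for this difference, since the two processes have different laws and the PCF already determines laws. This leaves open whether better linear maps would close the gap, and how far the gap can be widened.

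We answer both questions in terms of Pitman efficiency. The processes are sampled at integer times, so that the hypotheses differ only in their serial dependence. We fix the path length $T$ and the linear maps, and let the number of paths grow.

1. **A sharp limit for the PCF.** Take $K\le e^m$ maps of order $m\ge2$, with $\nu=Km^2$ matrix entries in total. In fixed dimension, the largest information retained by their empirical PCF has order
$$\min\{\nu^2,T\}\log^2(2+T/\nu^2)$$
(Theorem 3.3). There is no restriction on the norms of the maps or on the weights given to the entries. A single map retains a fixed fraction of the available information only if $m\gtrsim T^{1/4}$, and this order suffices.

2. **An asymptotically efficient high rank test.** For large $T$, inner order $3$ and outer order $2$ retain a fraction $1-O(1/T)$ of the information (Theorem 3.5). The statistic and its permutation calibration are those of [13]. The test is one-sided, and its regression modules are assumed exact, at $1/2$ and at a Hurst parameter in a $T$-dependent neighbourhood of $1/2$.

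The first result rests on an inequality for random walks on unitary groups. For i.i.d. $U_t\in U(m)$ and any linear functional $F$ of $U_1\cdots U_T$, the last factor explains at most a fraction $Cm^4/T$ of the variance of $F$ (Theorem 3.1). Detecting correlation between neighbours requires singling out the latest increment, and a small unitary development cannot do so. The regression module is free of this constraint.

**Related work.** PCF tests have been studied numerically in [8, 13]. Liu, Lyu and Ni [9] report that adding derivatives of the PCF raises the power against Ornstein–Uhlenbeck alternatives with equal marginals. Higher rank signature kernels are used for testing in [12]. We know of no earlier bound on the efficiency of PCF or HRPCFD tests in terms of the matrix order. For classical characteristic functions, Feuerverger and McDunnough [4] showed that sufficiently many frequencies give almost full efficiency. Memory limitations of linear recurrent networks are studied in [5].

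For sums of i.i.d. variables, the last summand explains at most a fraction $1/T$ of the variance of any function of the sum [2]. That argument uses symmetry in the summands, which matrix products lack. The closest analytic result is the inequality $|f(0)|\le2n\|f\|_{L^2[0,1]}$ of Kós [7], for sums of $n$ exponentials whose exponents have nonnegative real part. It improves a result of Halász; see Erdélyi [3] for the history and refinements. We borrow Halász's idea of multiplying polynomials that each annihilate one term. We also borrow the use of an infinite-finite range inequality from [3]. Our polynomials are noncommutative, and we build them from the inner functions of Popescu's Beurling theorem [11]. Proposition 3.4 uses the entropy increments of a random walk, as in [6].

## 2 Preliminaries

Throughout, $c_0$ and $C$ denote positive absolute constants that may change from line to line.

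### 2.1 Path Development and High Rank Development

A path $X=(X_t)_{t=0}^T$ in $\mathbb R^d$, with $T\ge2$ and $X_0=0$, has increments $\xi_t=X_t-X_{t-1}$ and natural filtration $(\mathcal F_t)$. As in [13], all paths are linearly interpolated and time-augmented. For a real-linear map $M:\mathbb R^{1+d}\to\mathfrak u(m)$, called a map of order $m$, the development is
$$\mathcal U_M(X)=e^{M(1,\xi_1)}\cdots e^{M(1,\xi_T)}.$$

Write $\bar f(\mathbf x)$ for the average of $f$ over a sample $\mathbf x$ of $N$ paths. Up to normalisation, the squared empirical PCFD is
$$\|\bar f(\mathbf x)-\bar f(\mathbf y)\|^2,\qquad f=(\mathcal U_{M_1},\dots,\mathcal U_{M_K}),$$
with the Hilbert–Schmidt norm.

Let $\mathbb P_H$ be the law of standard $d$-dimensional fBM at times $0,\dots,T$. We write $\mathbb E$ for $\mathbb E_{1/2}$. Given inner maps $M_1,\dots,M_{K_1}$ of order $n$ and a real-linear outer map $\mathcal M:\mathbb R\times\mathbb C^{n\times n}\to\mathfrak u(m)$, put
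$$f^H=\Big(\mathcal U_{\mathcal M}\big(t\mapsto\mathbb E_H[\mathcal U_{M_i}(X)\mid\mathcal F_t]\big)\Big)_{i\le K_1}.$$
This is a bounded function of the path. With exact regression modules for $1/2$ and $H_1$, the squared empirical HRPCFD of [13, Section 4.2] is proportional to
$$\|\bar f^{1/2}(\mathbf x)-\bar f^{H_1}(\mathbf y)\|^2.\tag{1}$$
The maps and the modules stay fixed while the samples are permuted.

### 2.2 Information and Local Power

In each coordinate, the increments have covariance $\frac12(|j+1|^{2H}-2|j|^{2H}+|j-1|^{2H})$ at lag $j$. For $j\ge1$ its derivative at $H=1/2$ is
$$k_j=(j+1)\log(j+1)-2j\log j+(j-1)\log(j-1)=\int_{-1}^1\frac{1-|\tau|}{j+\tau}\,d\tau .$$
This sequence decreases, and $1/j\le k_j\le2/j$. The score and the Fisher information at $H=1/2$ are
$$S=\sum_{j=1}^{T-1}k_jS_j,\qquad S_j=\sum_{s=1}^{T-j}\langle\xi_s,\xi_{s+j}\rangle,\qquad I_T=\mathbb ES^2=d\sum_{j<T}(T-j)k_j^2\asymp dT.$$

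**Definition 2.1.** The information retained by the empirical mean of a finite-dimensional, square-integrable feature $f$ is
$$I(f)=\sup_c\frac{\mathbb E[cS]^2}{\operatorname{Var}c},$$
where $c$ ranges over the real-linear functionals of $f$, and $0/0=0$.

Let $\mathbf x$ and $\mathbf y$ be independent samples of size $N$ from $\mathbb P_{1/2}$ and $\mathbb P_{1/2+h/\sqrt N}$. Put $V_N=\sqrt N(\bar f(\mathbf y)-\bar f(\mathbf x))$. A sequence of tests is *based on $f$* if, when $h=0$, it differs by $o_P(1)$ from $\psi(V_N)$. Here $\psi$ takes values in $[0,1]$ and is almost everywhere continuous for the limit law of $V_N$. This includes the PCFD permutation test, its weighted versions, and one-sided linear tests.

Fix a level $\alpha$, let $z_\alpha$ be the upper $\alpha$-quantile of the standard normal law, and set
$$\beta_h(J)=\mathbb P\big(\mathcal N(|h|\sqrt{J/2},1)>z_\alpha\big).$$
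Multiplying $J$ by a factor has the same effect as multiplying the sample size by that factor. The following facts are standard consequences of local asymptotic normality; see Appendix A.1.

**Lemma 2.2.** *Let $f,g$ be bounded features with values in the same real Euclidean space, and let $N\to\infty$.*

1. *Tests based on $f$ with asymptotic level $\alpha$ have limiting power at most $\beta_h(I(f))$. This value is attained.*
2. *Tests that have level $\alpha$ whenever the two samples have the same law have upper limiting power at most $\beta_h(I_T)$.*
3. *Put $c=-\langle\mathbb E(f-g),f+g\rangle$ and suppose that $h\,\mathbb E[cS]>0$. The permutation test with statistic $\|\bar f(\mathbf x)-\bar g(\mathbf y)\|^2$ has limiting power $\beta_h(\mathbb E[cS]^2/\operatorname{Var}c)$.*

## 3 The Efficiency of Path Development Embeddings

For $K$ maps of order $m$, write
$$\nu=Km^2,\qquad\nu_*=\nu^2\Big(1+\frac{\log K}m\Big),\qquad\Psi_T(\nu)=\min\{\nu^2,T\}\log^2\Big(2+\frac T{\nu^2}\Big).$$
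All proofs are in Appendix A.

### 3.1 The Influence of One Increment

In this subsection $\xi_1,\xi_2,\dots$ are i.i.d. with any law on a standard Borel space. Let $u_1,\dots,u_K$ be measurable maps into $U(m)$, and put
$$W_t^k=u_k(\xi_1)\cdots u_k(\xi_t),\qquad W_t=(W^k_t)_{k\le K}.$$

**Theorem 3.1 (Influence of one increment).** *For every complex-linear functional $F$ of $W_T$,*
$$\operatorname{Var}\mathbb E[F\mid\xi_T]\le\frac{C\nu_*}T\operatorname{Var}F.$$

No symmetry, mixing or nondegeneracy of the walk is assumed.

**Corollary 3.2.** *Let $a(\xi_1)$ and $b(\xi_1)$ be centred, $\mathbb R^d$-valued and of identity covariance. For $1\le j\le T/3$ and every real-linear functional $c$ of $W_T$,*
$$\mathbb E\Big[c\sum_{s=1}^{T-j}\langle a(\xi_s),b(\xi_{s+j})\rangle\Big]^2\le Cd\,\nu_*\operatorname{Var}c.$$

The right side does not depend on $T$. For example, the scores at Gaussian white noise of AR(1) and of variance-normalised ARCH(1) are $\sum_s\xi_s\xi_{s+1}$ and $\frac12\sum_s(\xi_s^2-1)(\xi_{s+1}^2-1)$. In both models the information in a path grows linearly in $T$, while that in an empirical PCF of fixed size stays bounded.

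### 3.2 The Information in the PCF

We return to fBM. Let $\mathcal I_T(K,m)$ be the supremum of $I(\mathcal U_{M_1},\dots,\mathcal U_{M_K})$ over all maps of order $m$.

**Theorem 3.3 (Information in the PCF).** *For all $d,K\ge1$ and $m,T\ge2$,*
$$c_0\,\Psi_T(\nu)\le\mathcal I_T(K,m)\le Cd\Big(1+\frac{\log K}m\Big)\Psi_T(\nu).$$
*In particular, the bounds have the same order when $d$ is fixed and $K\le e^m$.*

The radial derivatives of orders up to $r$ used in [9] are $L^2$ limits of finite differences at $r+1$ points. The upper bound therefore covers them too, with $K$ replaced by $(r+1)K$.

One could also process each development nonlinearly before averaging. If the developments are observed with a little noise, the information is still polylogarithmic in $T$.

**Proposition 3.4.** *Let $V_1,\dots,V_K$ be independent of each other and of $X$, and uniform on the operator-norm ball of radius $\delta$ about the identity in $U(m)$. The Fisher information at $H=1/2$ of $(V_k\,\mathcal U_{M_k}(X))_{k\le K}$ is at most*
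$$8\nu\log(1+2\pi/\delta)(1+\log T)^2.$$

### 3.3 The Information in the High Rank PCF

**Theorem 3.5 (Efficiency of HRPCFD).** *There is an absolute constant $T_0$ with the following property. For $T\ge T_0$ and $d\ge1$ there is $\zeta_0(T,d)>0$ such that, whenever $0<|H_1-1/2|<\zeta_0$, one can choose $d$ inner maps of order $3$ and one outer map of order $2$ for which the permutation test (1) has limiting power $\beta_h(J)$, with*
$$J\ge I_T-Cd,$$
*for every $h$ of the same sign as $H_1-1/2$.*

Combining Theorems 3.3 and 3.5 with Lemma 2.2 gives the largest possible advantage.

**Corollary 3.6.** *Fix $d$. Let $T$ be sufficiently large, $m\ge2$ and $K\le e^m$. The Pitman efficiency of the test in Theorem 3.5, relative to the best tests based on $K$ developments of order $m$, is*
$$\frac J{\mathcal I_T(K,m)}\asymp_d\frac T{\Psi_T(Km^2)}.$$
*No test as in Lemma 2.2(2) improves this ratio by more than a factor $1+O(1/T)$. This includes permutation tests with larger matrices, higher rank or other regression modules.*

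## 4 Methodology

We describe the maps in Theorem 3.5. Put $\zeta=H_1-1/2$. Take $\omega=\pi$ if $\zeta>0$ and $\omega=\pi/6$ if $\zeta<0$, and set
$$b=\sum_{j\ge1}k_j\cos j\omega,\qquad\gamma=1+\zeta b.$$

### 4.1 The inner maps

For coordinate $i$ and a small $\varepsilon>0$, let
$$M_i(t,x)=\mathrm i\begin{pmatrix}0&\varepsilon x^i&\varepsilon x^i\\ \varepsilon x^i&-\omega t&0\\ \varepsilon x^i&0&2\pi t\end{pmatrix}.$$
With $\chi=e^{-\mathrm i\omega T}(1-e^{-\mathrm i\omega})/\omega$, define two real-linear functions of $Z\in\mathbb C^{3\times3}$:
$$z(Z)=\frac{Z_{12}}{\varepsilon\chi},\qquad y(Z)=\frac{2\pi}{\varepsilon^2}\operatorname{Im}Z_{33}.$$
Applied to $\mathcal U_{M_i}(X)$, they approximate $\sum_te^{\mathrm i\omega t}\xi^i_t$ and $\sum_t(\xi_t^i)^2$.

### 4.2 The outer map

For a small $\delta>0$, let
$$\mathcal M(t,Z)=\mathrm i\begin{pmatrix}\delta^2\gamma\,y(Z)/2\pi&\delta z(Z)\\ \delta\overline{z(Z)}&2\pi t-\delta^2\gamma\,y(Z)/2\pi\end{pmatrix}.$$
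The rotation by $2\pi$ in each step cancels the first-order term in $\delta$. The second-order term computes the quadratic variation of the prediction of $\sum_te^{\mathrm i\omega t}\xi^i_t$. The increments of this prediction are the innovations of the process, multiplied by weights of almost constant modulus. Their sum of squares is thus close to a multiple of the quadratic form in the Gaussian likelihood. The term in $y$ removes the part that carries no information about $H$.

## 5 Conclusion and Future work

**Conclusion:** In local testing of Brownian motion against fBM on the integer grid, high rank development with exact regression can save a factor of order $T/\log^2T$ in sample size over a PCF of fixed size. This is the most that any valid two-sample test can save. A single ordinary development needs matrices of order $T^{1/4}$ to come within a constant factor.

**Limitation and Future work:** Theorem 3.5 exhibits good maps. It does not show that gradient training finds them, or that the test tolerates regression error. The results take $N\to\infty$ first, so they do not predict the numerical powers in [13]. On a grid of another mesh, with known scale, the variance of a single increment carries further information that we have excluded. We do not know whether the factor $1+(\log K)/m$ is needed.

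## References

[1] I. Chevyrev and T. Lyons. Characteristic functions of measures on geometric rough paths. *Ann. Probab.* 44, 2016.

[2] A. Dembo, A. Kagan and L. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli* 7, 2001.

[3] T. Erdélyi. Inequalities for exponential sums. arXiv:1602.02315, 2016.

[4] A. Feuerverger and P. McDunnough. On the efficiency of empirical characteristic function procedures. *J. R. Stat. Soc. B* 43, 1981.

[5] A. François, A. Orvieto and F. Bach. An uncertainty principle for linear recurrent neural networks. arXiv:2502.09287, 2025.

[6] V. Kaimanovich and A. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.* 11, 1983.

[7] G. Kós. Two Turán type inequalities. *Acta Math. Hungar.* 119, 2008.

[8] S. Li, Z. Lyu, H. Ni and J. Tao. On the determination of path signature from its unitary development. arXiv:2404.18661, 2024.

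[9] C. Liu, Z. Lyu and H. Ni. The $L^q$-bounds for derivatives of unitary developments of random continuous geometric rough paths. arXiv:2609.06980, 2026.

[10] H. Lou, S. Li and H. Ni. PCF-GAN: generating sequential data via the characteristic function of measures on the path space. *NeurIPS*, 2023.

[11] G. Popescu. Characteristic functions for infinite sequences of noncommuting operators. *J. Operator Theory* 22, 1989.

[12] C. Salvi, M. Lemercier, C. Liu, B. Horvath, T. Damoulas and T. Lyons. Higher order kernel mean embeddings to capture filtrations of stochastic processes. *NeurIPS*, 2021.

[13] J. Tao, H. Ni and C. Liu. High Rank Path Development: an approach of learning the filtration of stochastic processes. arXiv:2405.14913, 2024.

[14] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

## A Examples and Proofs

### A.1 Proof of Lemma 2.2

For fixed $T$, the family $(\mathbb P_H)$ is a smooth nondegenerate Gaussian family. It is therefore locally asymptotically normal [14, Chapter 7].

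(1) Let $\Sigma=\operatorname{Cov}f$. By Le Cam's third lemma, $V_N\Rightarrow\mathcal N(h\mathbb E[fS],2\Sigma)$. The squared Mahalanobis length of this shift is $h^2I(f)/2$. Contiguity and the Neyman–Pearson lemma give the bound. A linear test attains it, or a constant test if $I(f)=0$.

(2) Compare the alternative with the null under which both samples have parameter $1/2+h/(2\sqrt N)$. In the Gaussian limit experiment the shift has squared length $2(h/2)^2I_T$. Apply Neyman–Pearson again.

(3) Let $\Delta_N$ be the pooled average of $f-g$. For every split of the pooled sample into halves $\mathbf x',\mathbf y'$,
$$\bar f(\mathbf x')-\bar g(\mathbf y')=\Delta_N+\tfrac12\big(\overline{(f+g)}(\mathbf x')-\overline{(f+g)}(\mathbf y')\big).$$
Hence, both for the original split and for a uniformly random one,
$$\sqrt N\big(\|\bar f(\mathbf x')-\bar g(\mathbf y')\|^2-\|\Delta_N\|^2\big)=\sqrt N\big(\bar c(\mathbf y')-\bar c(\mathbf x')\big)+o_P(1).$$
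By the central limit theorem for sampling without replacement, the permutation distribution of the right side tends in probability to $\mathcal N(0,2\operatorname{Var}c)$ [14, Chapter 13]. For the original split the limit is $\mathcal N(h\mathbb E[cS],2\operatorname{Var}c)$. The claim follows. ∎

### A.2 A noncommutative endpoint inequality

Let $u$ be a measurable map into $U(m)$. Put $W_s=u(\xi_1)\cdots u(\xi_s)$ and $\mathcal T(G)=\mathbb E[u(\xi_1)^*Gu(\xi_1)]$. For a row vector $x$ and a column vector $y$,
$$\mathbb E|xW_sy|^2=y^*\mathcal T^s(x^*x)y.$$
We write $\preceq$ for the order of Hermitian matrices.

**Lemma A.1.** *Let $0<q<1$, $G\succeq0$ and $q\mathcal TG\preceq G$. For every integer $D\ge1$,*
$$(q\mathcal T)^DG\preceq\frac{4m}{(1-q)D}\,G.$$
*Consequently, if $D\ge8m/(1-q)$, then*
$$\sum_{s>D}q^s\,\mathbb E|xW_sy|^2\le\sum_{s=1}^Dq^s\,\mathbb E|xW_sy|^2.\tag{2}$$

*Proof.* The hypothesis persists when a multiple $\epsilon I\succ 0$ is added to $G$, so we may assume $G\succ0$. For $\lambda>0$ the function $\phi_\lambda(v)=\lambda v/(v+\lambda)$ is operator monotone and operator concave on $(0,\infty)$. Since $u$ is unitary,
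$$q\mathcal T\phi_\lambda(G)=q\,\mathbb E\phi_\lambda(u^*Gu)\preceq q\phi_\lambda(\mathcal TG)\preceq q\phi_\lambda(G/q)=\phi_{q\lambda}(G).$$
Moreover,
$$\phi_\lambda(v)-\phi_{q\lambda}(v)=\frac{(1-q)\lambda v^2}{(v+\lambda)(v+q\lambda)}.$$
This is nonnegative, and at $v=\lambda$ it is at least $(1-q)\lambda/4$.

Let $\Lambda=\sum_\lambda\phi_\lambda(G)$, where $\lambda$ runs over the eigenvalues of $G$. Then
$$0\preceq\Lambda\preceq mG,\qquad\Lambda-q\mathcal T\Lambda\preceq\Lambda,\qquad\Lambda-q\mathcal T\Lambda\succeq\tfrac14(1-q)G.$$
Apply $(q\mathcal T)^s$ to the last inequality and sum over $0\le s<D$. This gives $\sum_{s<D}(q\mathcal T)^sG\preceq4mG/(1-q)$. The terms decrease with $s$, which proves the first claim.

For (2), apply it to $G=\sum_{s\ge1}q^s\mathcal T^s(x^*x)$. The tail $(q\mathcal T)^DG$ is then at most $G/2$. ∎

We next introduce the polynomials. Let $\mathcal H$ be the full Fock space of sequences $a=(a_s)_{s\ge0}$, where $a_s$ is a complex function of $\xi_1,\dots,\xi_s$ and
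$$\|a\|^2=\sum_s\mathbb E|a_s|^2<\infty.$$
Finitely supported sequences are called polynomials. The product is concatenation:
$$(ab)_s=\sum_{l=0}^sa_l(\xi_1,\dots,\xi_l)\,b_{s-l}(\xi_{l+1},\dots,\xi_s).$$
Let $\|a\|_\infty=\sup_b\|ab\|/\|b\|$, the supremum being over nonzero polynomials. Independence gives $\|a_sb\|=\|a_s\|\|b\|$, so
$$\|a\|\le\|a\|_\infty\le\sum_s\|a_s\|.$$

Put $a^z=(z^sa_s)_s$. Then $(ab)^z=a^zb^z$, and
$$\|a^z\|_\infty\le\|a\|_\infty\qquad(|z|\le1).\tag{3}$$
Indeed, $a\mapsto a^z$ is a unitary automorphism when $|z|=1$, and the maximum principle applies to $z\mapsto a^zb$.

Finally, if $\sum_s\|a_s\|<\infty$, set $a[u]=\sum_s\mathbb E[a_sW_s]$. By independence, $(ab)[u]=a[u]\,b[u]$.

**Lemma A.2.** *Let $L\ge2$ and $R\ge1$ be integers, and let $x$ be a row vector. There is a polynomial $p=\theta+e$ of degree at most $D=\lceil L(8m+2\log R)\rceil$ such that $x\,p[u]=0$, where $\theta,e\in\mathcal H$ satisfy*
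$$\|\theta\|_\infty\le1,\quad\theta_0\ge(1-1/L)^m,\quad e_0=0,\quad\|e\|_\infty\le\frac1R,\quad\|e\|\le\frac1{R\sqrt L}.$$

*Proof.* Put $r=1-1/L$ and $\mathcal J=\{a\in\mathcal H:x\,a^r[u]=0\}$. This is a closed subspace, stable under right multiplication by polynomials. Let $\Pi$ be the orthogonal projection onto it.

*Step 1: the constant $1$ is close to $\mathcal J$.* The space $\mathcal J^\perp$ consists of the sequences $(r^s\overline{xW_sy})_s$ with $y\in\mathbb C^m$. With $G=\sum_{s\ge0}r^{2s}\mathcal T^s(x^*x)$, we thus have
$$1-\|\Pi1\|^2=\sup_y\frac{|xy|^2}{y^*Gy}.$$
The matrix $G_\epsilon=G+\epsilon I$ satisfies $G_\epsilon-x^*x\succeq r^2\mathcal TG_\epsilon$. Concavity of $\log\det$ and unitarity give $\det\mathcal TG_\epsilon\ge\det G_\epsilon$. Taking determinants yields
$$1-xG_\epsilon^{-1}x^*\ge r^{2m}.$$
Hence $x^*x\preceq(1-r^{2m})G_\epsilon$. Letting $\epsilon\to0$ gives $\|\Pi1\|\ge r^m$.

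*Step 2: an inner function.* Set $\Theta=\Pi1/\|\Pi1\|$. Then
$$\Theta_0=\|\Pi1\|\ge r^m,\qquad\sum_{s\ge1}\|\Theta_s\|^2\le\frac{2m}L.$$
If $w$ is homogeneous of positive degree, then $\Theta w$ lies in $\mathcal J$ and has no constant term. Therefore $\langle\Theta,\Theta w\rangle=0$. For homogeneous $v,v'$ of equal degree and any homogeneous $w$,
$$\langle\Theta v,\Theta wv'\rangle=\langle\Theta,\Theta w\rangle\langle v,v'\rangle.$$
Thus left multiplication by $\Theta$ preserves the inner products of elementary tensors. It is an isometry, so $\|\Theta\|_\infty=1$.

Put $\theta=\Theta^r$. By (3) it has the required bounds, and $x\,\theta[u]=0$.

*Step 3: truncation and correction.* Let $\rho=\sum_{s>D}\mathbb E[\theta_s\,xW_s]$. By Cauchy–Schwarz and (2) with $q=r$,
$$|\rho y|^2\le\frac{2m}L\sum_{s>D}r^{2s}\,\mathbb E|xW_sy|^2\le\frac{2mr^D}L\sum_{s=1}^Dr^s\,\mathbb E|xW_sy|^2$$
for every $y$. The Riesz representation theorem provides $e_1,\dots,e_D$ with
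$$\sum_{s=1}^D\mathbb E[e_s\,xW_s]=\rho,\qquad\sum_{s=1}^Dr^{-s}\|e_s\|^2\le\frac{2mr^D}L.$$
Set $e_0=0$, and $e_s=-\theta_s$ for $s>D$. Then $p=\theta+e$ has degree at most $D$, and $x\,p[u]=0$. Also
$$\sum_{s\ge1}r^{-s}\|e_s\|^2\le\frac{4mr^D}L\le\frac{4m\exp(-8m)}{R^2L}\le\frac1{R^2L}.$$
This bounds $\|e\|$. Since $\sum_sr^s\le L$, it also gives $\sum_s\|e_s\|\le1/R$. ∎

**Lemma A.3 (Endpoint inequality).** *For $i=1,\dots,R$, let $W^i_s$ be the products associated with a map $u_i$ into $U(m)$, and let $0<|z_i|\le1$. If*
$$F_s=\sum_{i=1}^Rz_i^{-s}\,x_iW_s^iy_i,$$
*then, for every $T\ge1$,*
$$|F_0|^2\le\frac{CR^2m(m+\log R)}T\sum_{s=0}^{T-1}\mathbb E|F_s|^2.$$

*Proof.* Put $\kappa=8m+2\log R$ and $L=\lfloor(T-1)/(2R\kappa)\rfloor$. If $L<2mR$, the term $s=0$ already proves the claim. Assume $L\ge2mR$.

We choose polynomials $p^{(1)},\dots,p^{(R)}$ in turn. At stage $i$, apply Lemma A.2 to $u_i$ and the row vector
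$$x_i\,\big(p^{(1)}\cdots p^{(i-1)}\big)^{1/z_i}[u_i].$$
Dilate the result by $z_i$, and call it $p^{(i)}=\theta^{(i)}+e^{(i)}$. By (3), the bounds of Lemma A.2 survive this dilation.

The product $p=p^{(1)}\cdots p^{(R)}$ has degree at most $T-1$. It satisfies $x_i\,p^{1/z_i}[u_i]=0$ for every $i$. Hence
$$\sum_{s=0}^{T-1}\mathbb E[p_sF_s]=0.\tag{4}$$

Let $q^{(i)}=\theta^{(i)}\cdots\theta^{(R)}$ and $q^{(R+1)}=1$. Each $q^{(i)}$ has norm at most $1$ and constant term at least $1-mR/L$. Its nonconstant part therefore has norm at most $\sigma=\sqrt{2mR/L}$. From the identity
$$p-q^{(1)}=\sum_{i=1}^Rp^{(1)}\cdots p^{(i-1)}e^{(i)}q^{(i+1)}$$
we obtain
$$\|p-q^{(1)}\|\le R\Big(1+\frac1R\Big)^R\Big(\frac1{R\sqrt L}+\frac\sigma R\Big)\le6\sigma.$$
Thus $p_0=q_0^{(1)}\ge1/2$ and $\|p-p_0\|\le7\sigma$. Now (4) gives
$$|F_0|^2\le196\,\sigma^2\sum_{s=1}^{T-1}\mathbb E|F_s|^2.$$
Since $L\ge c_0T/(R\kappa)$, the lemma follows. ∎

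### A.3 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Let $a(\xi_1)$ be complex-valued and centred, with $\mathbb E|a(\xi_1)|^2=1$. It suffices to bound $|\mathbb E[Fa(\xi_T)]|^2$. Write $F=\sum_k\ell_k(W_T^k)$, and put
$$P_k=\mathbb Eu_k(\xi_1),\qquad Q_k=\mathbb E[a(\xi_1)u_k(\xi_1)],\qquad F_s=\sum_k\ell_k(P_k^{T-1-s}Q_kW_s^k).$$
Then $F_0=\mathbb E[Fa(\xi_T)]$.

Reveal the increments in reverse order. This expresses $F-\mathbb EF$ as the orthogonal sum of
$$D_t=\sum_k\ell_k\big(P_k^{t-1}(u_k(\xi_t)-P_k)\,u_k(\xi_{t+1})\cdots u_k(\xi_T)\big),\qquad1\le t\le T.$$
The variable $\mathbb E[a(\xi_t)D_t\mid\xi_{t+1},\dots,\xi_T]$ has the law of $F_{T-t}$. Conditional Cauchy–Schwarz gives
$$\sum_{s=0}^{T-1}\mathbb E|F_s|^2\le\operatorname{Var}F.$$

It remains to prove $|F_0|^2\le C\nu_*T^{-1}\sum_{s<T}\mathbb E|F_s|^2$. We do this for arbitrary contractions $P_k$, keeping $u_k$, $Q_k$ and $\ell_k$ fixed. By continuity, we may assume that each $P_k$ is invertible with simple eigenvalues. Its spectral projections have rank one, so $F_s$ has the form in Lemma A.3 with $R=Km$. Finally, $R^2m(m+\log R)\le2\nu_*$. ∎

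*Proof of Corollary 3.2.* The functional $c$ is complex-linear in $(W_T,\overline{W_T})$, so Theorem 3.1 is available with $2K$ maps.

Put $g_t=\mathbb E[c\,b(\xi_t)\mid\mathcal F_{t-1}]$. The variables $\langle g_t,b(\xi_t)\rangle$ are the projections of $c-\mathbb Ec$ onto mutually orthogonal subspaces. Therefore
$$\sum_t\mathbb E|g_t|^2\le\operatorname{Var}c.\tag{5}$$
For $s<t$, each coordinate of $\mathbb E[g_t\mid\mathcal F_s]$ is a linear functional of $(W_s,\overline{W_s})$. Theorem 3.1 at time $s$ gives
$$\big|\mathbb E[c\langle a(\xi_s),b(\xi_t)\rangle]\big|=\big|\mathbb E\langle a(\xi_s),\mathbb E[g_t\mid\mathcal F_s]\rangle\big|\le\Big(\frac{Cd\nu_*}s\,\mathbb E|g_t|^2\Big)^{1/2}.$$
By (5) and Cauchy–Schwarz, the terms with $s>T/3$ and $t=s+j$ sum to at most $(Cd\nu_*\operatorname{Var}c)^{1/2}$.

The remaining terms have $t\le2T/3$. Reverse time, transpose the matrices, and exchange $a$ and $b$. The earlier index becomes $T+1-t>T/3$, so the same estimate applies. ∎

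### A.4 Proof of Theorem 3.3

*Upper bound.* If $\nu^2>T$, use $I(f)\le I_T\le CdT$. Otherwise, let $c$ be a real-linear functional of the developments with variance $1$, and put $j_0=\lfloor T/(3\nu^2)\rfloor$.

Corollary 3.2 gives $|\mathbb E[cS_j]|\le C\sqrt{d\nu_*}$ for $j\le j_0$. The $S_j$ are orthogonal with variances at most $dT$, so $\sum_j\mathbb E[cS_j]^2\le dT$. Hence
$$|\mathbb E[cS]|\le C\sqrt{d\nu_*}\sum_{j\le j_0}k_j+\Big(dT\sum_{j>j_0}k_j^2\Big)^{1/2}\le C\sqrt{d\nu_*}\,\log\Big(2+\frac T{\nu^2}\Big).$$

*Lower bound.* We use a single coordinate of $X$.

*Step 1: expansion of the development.* For a continuous function $\kappa$, put
$$Q[\kappa]=\iint_{0<s<t<T}\kappa(t-s)\,dX_s\,dX_t=\kappa_0\sum_t\xi_t^2+\sum_{j\ge1}\kappa_j\sum_s\xi_s\xi_{s+j},$$
where
$$\kappa_0=\int_0^1(1-\tau)\kappa(\tau)\,d\tau,\qquad\kappa_j=\int_{-1}^1(1-|\tau|)\kappa(j+\tau)\,d\tau.$$
Let $M(t,x)=\mathrm it\operatorname{diag}(\lambda_v)+\mathrm i\varepsilon xB$, with $B$ real symmetric and zero on the diagonal. Iterating the variation-of-constants formula gives
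$$\mathcal U_M(X)_{vw}=\mathrm i\varepsilon B_{vw}e^{\mathrm i\lambda_wT}\int_0^Te^{\mathrm i(\lambda_v-\lambda_w)s}\,dX_s+O(\varepsilon^2)\qquad(v\ne w),\tag{6}$$
$$e^{-\mathrm i\lambda_vT}\,\mathcal U_M(X)_{vv}=1-\varepsilon^2\sum_wB_{vw}^2\,Q\big[e^{\mathrm i(\lambda_w-\lambda_v)\,\cdot}\big]+O(\varepsilon^3).\tag{7}$$
For fixed $T$ and $B$, the implied constants are polynomials in $\sum_t|\xi_t|$.

*Step 2: a map of order $m$ supplies about $m^2$ frequencies.* Let $p=\max\{1,\lfloor m/5\rfloor\}$ and $\eta>0$. Consider any
$$\kappa(\tau)=\sum_{l=0}^{Kp^2-1}\alpha_le^{\mathrm i\eta l\tau},\qquad\alpha_l\in\mathbb C.\tag{8}$$
Suppose first that $m\ge5$. In the map numbered $k\in\{0,\dots,K-1\}$, use the following basis vectors:

- $4p$ vectors $v=(a,\iota)$, with $0\le a<p$, $0\le\iota<4$ and $\lambda_v=-\eta pa$;
- $p$ vectors $w$, with $0\le w<p$ and $\lambda_w=\eta(kp^2+w)$.

Couple only vectors from different groups, and choose the couplings so that
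$$\sum_{\iota=0}^3\mathrm i^\iota B_{(a,\iota),w}^2=\alpha_{kp^2+pa+w}.$$
By (7), $Q[\kappa]$ is an $L^2$ limit, as $\varepsilon\to0$, of affine functionals of the $K$ developments.

If $2\le m\le4$, use one vector of each type in each map, and put the coefficient $\alpha_k$ into the functional. The conclusion is the same.

Since $(e^{\mathrm i\eta\tau}-1)/(\mathrm i\eta)\to\tau$ as $\eta\to0$, every polynomial of degree less than $Kp^2$ is a uniform limit on $[0,T]$ of sums (8). Taking real parts shows that, for every such real polynomial,
$$\mathcal I_T(K,m)\ge\frac{\mathbb E[Q[\kappa]S]^2}{\operatorname{Var}Q[\kappa]}.$$

*Step 3: a polynomial concentrated at short lags.* Let $D=\min\{Kp^2,\lfloor\sqrt T\rfloor\}$ and $A=T/D^2\ge1$. The Fejér polynomial defined by
$$\kappa(T\sin^2\varphi)=\Big(\frac{\sin D\varphi}{D\sin\varphi}\Big)^2$$
has degree $D-1$. On $[0,T]$ it satisfies $0\le\kappa(\tau)\le\min\{1,A/\tau\}$, and on $[0,A]$ it is at least $4/\pi^2$. Consequently,
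$$\operatorname{Var}Q[\kappa]=2T\kappa_0^2+\sum_{j\ge1}(T-j)\kappa_j^2\le CTA$$
and
$$\mathbb E[Q[\kappa]S]=\sum_{j\ge1}(T-j)k_j\kappa_j\ge c_0T\sum_{j\le\min\{A,T/2\}}\frac1j\ge c_0T\log(2+A).$$
Thus $\mathcal I_T(K,m)\ge c_0D^2\log^2(2+T/D^2)$. Since $\nu/81\le Kp^2\le\nu$, this is at least $c_0\Psi_T(\nu)$. ∎

### A.5 Proof of Proposition 3.4

Let $V=(V_k)_k$ and $Y_s=VW_s\in U(m)^K$. Write $\mathcal D(Y)$ for the relative entropy of the law of $Y$ with respect to Haar probability measure.

The exponential maps the operator-norm ball of radius $\pi$ in $\mathfrak u(m)$ onto $U(m)$, and it is $1$-Lipschitz. Hence $U(m)$ is covered by at most $(1+2\pi/\delta)^{m^2}$ balls of radius $\delta$. It follows that $\mathcal D(Y_0)\le\nu\log(1+2\pi/\delta)$.

Given $\xi_s$, the law of $Y_s$ is a right translate of that of $Y_{s-1}$. The mutual information of $\xi_s$ and $Y_s$ therefore equals $\mathcal D(Y_{s-1})-\mathcal D(Y_s)$. A law with mean $\mu$ has relative entropy at least $|\mu|^2/2$ with respect to the standard Gaussian law. Summing over $s$ gives
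$$\sum_s\mathbb E\big|\mathbb E[\xi_s\mid Y_s]\big|^2\le2\mathcal D(Y_0).$$

Let $c$ be any real function of $Y_T$ with variance $1$, and put $g_t=\mathbb E[c\,\xi_t\mid V,\mathcal F_{t-1}]$. Inequality (5) still holds. For $s<t$, the variable $\mathbb E[g_t\mid V,\mathcal F_s]$ is a function of $Y_s$. Cauchy–Schwarz now gives $|\mathbb E[cS_j]|\le\sqrt{2\mathcal D(Y_0)}$ for every $j$.

The Fisher information of $Y_T$ is $\operatorname{Var}\mathbb E[S\mid Y_T]=\sup_c\mathbb E[cS]^2$. The claim follows from $\sum_{j<T}k_j\le2(1+\log T)$. ∎

### A.6 Proof of Theorem 3.5

Use the maps of Section 4, with $T$ fixed. We let $\delta\to0$, then $\varepsilon\to0$, and then $\zeta\to0$. In Steps 1–3 we treat one coordinate and omit its index.

*Step 1: the outer development.* Let $Z_t^H=\mathbb E_H[\mathcal U_M(X)\mid\mathcal F_t]$, and put $z_t=z(Z_t^H)$ and $y_t=y(Z^H_t)$. For fixed $\varepsilon$ these variables are bounded. Set $\rho_t=|\Delta z_t|^2-\gamma\,\Delta y_t$.

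The Hermitian matrix $-\mathrm i\mathcal M(1,\Delta Z^H_t)$ has eigenvalues
$$-\frac{\delta^2\rho_t}{2\pi}+O(\delta^4)\qquad\text{and}\qquad2\pi+\frac{\delta^2\rho_t}{2\pi}+O(\delta^4).$$
Its spectral projections are within $O(\delta)$ of the coordinate projections. Exponentiating and multiplying gives, uniformly in the path,
$$\mathcal U_{\mathcal M}(Z^H)=I+\frac{\mathrm i\delta^2}{2\pi}\,q_\varepsilon^H\operatorname{diag}(-1,1)+O(\delta^3),\qquad q_\varepsilon^H=\sum_t\rho_t.\tag{9}$$

*Step 2: the inner development.* For $\kappa(\tau)=e^{-2\pi\mathrm i\tau}$ we have $\kappa_0=1/(2\pi\mathrm i)$, and $\kappa_j=0$ for $j\ge1$. Thus (6) and (7) give
$$z(\mathcal U_M(X))=\sum_te^{\mathrm i\omega t}\xi_t+O(\varepsilon),\qquad y(\mathcal U_M(X))=\sum_t\xi_t^2+O(\varepsilon).$$
The remainders have polynomial bounds, and so do their Gaussian conditional expectations. Also $\mathbb E_H\sum_t\xi_t^2=T$. Hence $q_\varepsilon^H$ converges in $L^2(\mathbb P_{1/2})$ to
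$$q^H=\sum_t|\Delta\mu_t^H|^2-\gamma\Big(\sum_t\xi_t^2-T\Big),\qquad\mu_t^H=\mathbb E_H\Big[\sum_se^{\mathrm i\omega s}\xi_s\,\Big|\,\mathcal F_t\Big].$$

*Step 3: the innovations.* Let $LL^{\mathsf T}$ be the Cholesky factorisation of the increment covariance at $H_1$. Then $L=I+\zeta A+O(\zeta^2)$, where $A_{st}=k_{s-t}$ for $s>t$ and $A_{st}=0$ otherwise. We have
$$\Delta\mu_t^{H_1}=(L^{-1}\xi)_t\sum_{s\ge t}e^{\mathrm i\omega s}L_{st}.$$
Put $b_t=\sum_{j=1}^{T-t}k_j\cos j\omega$, and let $S'=\xi^{\mathsf T}A\xi$ be the score of this coordinate. In $L^2$,
$$\sum_t|\Delta\mu_t^{H_1}|^2=\sum_t\xi_t^2-2\zeta S'+2\zeta\sum_tb_t\xi_t^2+O(\zeta^2).$$
At $H=1/2$ the sum is $\sum_t\xi_t^2$. Since $\gamma=1+\zeta b$, it follows that
$$\mathbb E(q^{1/2}-q^{H_1})=-2\zeta\sum_tb_t+O(\zeta^2),\tag{10}$$
$$q^{1/2}+q^{H_1}=2\gamma T-2\zeta\Big(S'-\sum_t(b_t-b)\xi_t^2\Big)+O(\zeta^2).\tag{11}$$

*Step 4: the power.* Let $c$ be the functional in Lemma 2.2(3) for $f=f^{1/2}$ and $g=f^{H_1}$. Sum over the $d$ inner maps and use (9)–(11). In the iterated limit,
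$$\frac{\pi^2}{2\delta^4\zeta^2}(c-\mathbb Ec)\longrightarrow-\Big(\sum_tb_t\Big)(S-E)\quad\text{in }L^2,\qquad E=\sum_t(b_t-b)(|\xi_t|^2-d).\tag{12}$$
The variables $E$ and $S$ are orthogonal. Since $(k_j)$ decreases, summation by parts gives
$$|b_t-b|\le\frac{k_{T-t+1}}{\sin(\omega/2)}.$$
Therefore $\operatorname{Var}E\le Cd$ and $\sum_tb_t=Tb+O(\log T)$.

To find the sign of $b$, write
$$b=-\log\big(2\sin(\omega/2)\big)+\sum_{j\ge1}(k_j-1/j)\cos j\omega.$$
The numbers $k_j-1/j$ are nonnegative. By telescoping, they sum to one minus Euler's constant, which is less than $1/2$. The first term equals $-\log2<-1/2$ at $\omega=\pi$, and it exceeds $0.65$ at $\omega=\pi/6$. Hence $-\sum_tb_t$ has the sign of $\zeta$ once $T$ exceeds an absolute constant.

By (12), $\operatorname{sign}(\zeta)\,\mathbb E[cS]/\sqrt{\operatorname{Var}c}$ tends to $I_T/\sqrt{I_T+\operatorname{Var}E}$. This limit is positive, and its square is at least $I_T-\operatorname{Var}E$. For every sufficiently small $\zeta\ne0$ we can therefore choose $\varepsilon$, and then $\delta$, so that
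$$\zeta\,\mathbb E[cS]>0,\qquad\frac{\mathbb E[cS]^2}{\operatorname{Var}c}\ge I_T-\operatorname{Var}E-1.$$
Lemma 2.2(3) completes the proof. ∎
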